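\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[bookmarks=false,hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}

\title{Why Does In-Context Dimensionality Reduction Converge?\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stack of linear self-attention layers can compress in-context examples by running
gradient descent on the mismatch between two Gram matrices.
De Senneville et al.\ proved that, from any full-rank initialization and for a small enough
step size $\eta$, the loss after $\ell$ layers is $O((1-2\eta\lambda_M)^{2\ell})$, where
$\lambda_M$ is the least eigenvalue of the input Gram matrix.
Their proof combines a descent estimate, an analysis of limit points, a determinant
argument and a local fixed-point theorem.
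We derive the theorem from two one-layer inequalities, each obtained by discarding
positive semidefinite terms:
(1) The next error lies between two contractions of the current error.
(2) The least eigenvalue of the compressed Gram matrix stays above a logistic sequence.
A telescoping product then gives the rate.
The resulting bound has an explicit constant, holds at every layer, and allows a range of
step sizes at least twice as large.
\end{abstract}

\section{Introduction}

A basic question about \textbf{I}n-\textbf{C}ontext \textbf{L}earning (ICL) is how a model
builds the representations that it later compares.
\citet{desenneville2026} observed that vision language models compress in-context images
into a space of small dimension.
As an explanation, they constructed a linear self-attention layer that moves the Gram
matrix of the compressed examples toward that of the inputs.
Their main theorem states that stacking this layer drives the mismatch to zero
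exponentially fast.

Their proof treats convergence and its speed separately.
It first establishes descent in Frobenius norm by estimating each term of the loss
increment.
It then classifies the limit points and rules out the rank-deficient ones, which would make
a bounded determinant diverge.
Last, it applies Ostrowski's theorem at the limit to get a slightly weaker rate, and
bootstraps that rate to the exact one.

We work in spectral norm and start from one observation.
The error update can be written around the current Gram matrix or around the target, and
\emph{the two remainders have opposite signs}.
Neither remainder then has to be estimated.

\textbf{This note makes two contributions.}
(I) We prove the full theorem by one induction and one telescoping product
(Section~\ref{sec:proof}), with no descent lemma, compactness argument or local analysis.
(II) The same proof replaces the asymptotic statement by an explicit bound, under a weaker
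condition on the step size.

\section{Related Work}

\paragraph{Linear Attention as Gradient Descent.}
\citet{vonoswald2023} showed that a linear attention layer can carry out a gradient step
for linear regression.
The construction for dimensionality reduction, the convergence theorem and the error
expansion in Eq.~\eqref{eq:expansion} below are taken from \citet{desenneville2026}.

\paragraph{Gradient Descent for Matrix Factorization.}
The iteration is gradient descent for symmetric matrix factorization, surveyed by
\citet{chi2019}.
Avoiding saddle points by bounding the least singular value is an established strategy.
\citet{jain2017} combine it with smoothness and gradient dominance for a related
square-root iteration, and \citet{stoger2021} use growth estimates of logistic type in
matrix sensing.
The closest argument to ours is that of \citet[Lemmas~3.2 and~3.3, Section~3.2.4]{ye2021}.
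They bound the least eigenvalue along the same Gram recursion and control the two ends of
the spectrum of the error separately, which is also our plan.
Their inequalities lose additive terms of order $\eta^2\lambda_1^3$, where $\lambda_1$ is
the top eigenvalue of the target, so they call for a much smaller step and a separate local
phase.
Our two inequalities have no additive loss.
Our last step tracks a ratio of error to signal, in the spirit of the signal-to-noise
analysis of \citet{chen2023}, whose step size depends on the conditioning of the target.

\paragraph{Gradient Flow.}
In continuous time and with a positive definite target, the inverse Gram matrix solves a
linear equation, which gives the rate directly; see \citet{mohammadi2024}.
A finite step size destroys this linearity.

\section{Preliminaries}

\paragraph{In-context setup.}
The columns of $X\in\mathbb R^{D_\uparrow\times M}$ are $M$ linearly independent in-context
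examples, and the columns of $Z_\ell\in\mathbb R^{D_\downarrow\times M}$, with
$D_\downarrow\ge M$, are their compressed states at layer $\ell$.
We write
\begin{equation}
A=X^\top X,\qquad G_\ell=Z_\ell^\top Z_\ell,\qquad E_\ell=G_\ell-A,\qquad
\mathcal E(Z_\ell)=\tfrac14\|E_\ell\|_F^2 .
\end{equation}
The eigenvalues of $A$ are $\lambda_1\ge\dots\ge\lambda_M>0$.
The spectral norm is $\|\cdot\|_2$, and $S\preceq T$ means that $T-S$ is positive
semidefinite.

\paragraph{Optimization.}
A non-causal linear self-attention layer maps $C=\binom{X}{Z_\ell}$ to
$C+W_{OV}CC^\top W_{KQ}C$.
With $W_{KQ}=\operatorname{diag}(I_{D_\uparrow},-I_{D_\downarrow})$ and
$W_{OV}=\eta\operatorname{diag}(0,I_{D_\downarrow})$, it keeps $X$ and takes a gradient
step on $\mathcal E$:
\begin{equation}
Z_{\ell+1}=Z_\ell(I-\eta E_\ell),
\qquad\text{so that}\qquad
G_{\ell+1}=(I-\eta E_\ell)\,G_\ell\,(I-\eta E_\ell).
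\label{eq:update}
\end{equation}

\section{Why the Gram Error Decays Exponentially}

In this section, we state the convergence theorem and prove it from Eq.~\eqref{eq:update}
alone.

\subsection{Convergence}

\begin{theorem}\label{thm:main}
Suppose that
\begin{equation}
\operatorname{rank}(Z_0)=M
\qquad\text{and}\qquad
0<\eta<\frac{1}{2(\lambda_1+\|E_0\|_2)} .
\label{eq:assumptions}
\end{equation}
Set $\rho=1-2\eta\lambda_M\in(0,1)$ and $s_0=\min\{\lambda_M,\lambda_{\min}(G_0)\}>0$.
Then, for every $\ell\ge0$,
\begin{equation}
\|E_\ell\|_2\le\Big(\frac{\lambda_M}{s_0}\Big)^{1/\rho}\rho^{\ell}\,\|E_0\|_2 .
\label{eq:main}
\end{equation}
In particular,
$\mathcal E(Z_\ell)\le\frac M4\|E_\ell\|_2^2
=O\big((1-2\eta\lambda_M)^{2\ell}\big)=O\big(\exp(-4\eta\lambda_M\ell)\big)$.
\end{theorem}

The theorem of \citet{desenneville2026} is this last rate, under the same rank condition
and the more restrictive bound $\eta<1/\big(4(\lambda_1+\|E_0\|_F)\big)$.
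In their range $\rho>1/2$, so the prefactor in Eq.~\eqref{eq:main} is at most
$(\lambda_M/s_0)^2$.

\subsection{Proof of the Theorem}
\label{sec:proof}

\paragraph{Proof outline.}
Two inequalities describe a single layer, and a third step chains them.
\begin{itemize}
\item \textbf{Contraction of the error.}
A common lower bound $s$ on the eigenvalues of $A$ and $G_\ell$ makes the error shrink by a
factor $1-2\eta s$.
\item \textbf{Growth of the lower bound.}
At the next layer, $s$ can be replaced by $f(s)$, where
\[
f(t)=t+2\eta t(\lambda_M-t).
\]
\item \textbf{Telescoping.}
Each contraction factor is at most $\rho$ times a fixed power of $f(s)/s$.
\end{itemize}

In the first two steps we fix a layer, write $G,E,G_+,E_+$ for
$G_\ell,E_\ell,G_{\ell+1},E_{\ell+1}$, and suppose that some $s>0$ satisfies
\begin{equation}
sI\preceq S\preceq\frac1{2\eta}I
\qquad\text{for both } S=A \text{ and } S=G .
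\label{eq:window}
\end{equation}
The third step verifies this condition at every layer.

\subsubsection{Contraction of the error. $\|E_+\|_2\le(1-2\eta s)\|E\|_2$}

For $S\in\{A,G\}$, define the symmetric matrix
\begin{equation}
L_S=\big(\tfrac12I-\eta S\big)E+E\big(\tfrac12I-\eta S\big).
\end{equation}
By Eq.~\eqref{eq:window}, $0\preceq\frac12I-\eta S\preceq(\frac12-\eta s)I$, so
$\|L_S\|_2\le(1-2\eta s)\|E\|_2$.
We expand Eq.~\eqref{eq:update}, and then use $L_G=L_A-2\eta E^2$, which holds because
$G=A+E$:
\begin{align}
E_+&=L_G+\eta^2EGE \label{eq:expansion}\\
&=L_A-\eta E(2I-\eta G)E .
\end{align}
Both $G$ and $2I-\eta G$ are positive semidefinite, hence
\begin{equation}
L_G\preceq E_+\preceq L_A .
\label{eq:sandwich}
\end{equation}
For every unit vector $v$, the number $v^\top E_+v$ thus lies between $-\|L_G\|_2$ and
$\|L_A\|_2$. As $E_+$ is symmetric,
\begin{equation}
\|E_+\|_2\le(1-2\eta s)\|E\|_2 .
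\label{eq:contraction}
\end{equation}

\subsubsection{Growth of the lower bound. $G_+\succeq f(s)I$}

The matrix $B=G^{1/2}(I-\eta E)$ is square, so $G_+=B^\top B$ has the same eigenvalues as
$BB^\top$.
Since $(I-\eta E)^2\succeq I-2\eta E\succeq I+2\eta(\lambda_MI-G)$,
\begin{equation}
BB^\top=G^{1/2}(I-\eta E)^2G^{1/2}\succeq G+2\eta G(\lambda_MI-G)=f(G).
\end{equation}
By Eq.~\eqref{eq:window}, we have $s\le\lambda_M$, and each eigenvalue $t$ of $G$ lies in
$[s,\frac1{2\eta}]$. Hence
\[
f(t)-f(s)=(t-s)\big[(1-2\eta t)+2\eta(\lambda_M-s)\big]\ge0 .
\]
This shows $f(G)\succeq f(s)I$, and therefore
\begin{equation}
G_+\succeq f(s)I .
\label{eq:growth}
\end{equation}

\subsubsection{Telescoping. $\|E_\ell\|_2\le(\lambda_M/s_0)^{1/\rho}\rho^\ell\|E_0\|_2$}

Define $s_{\ell+1}=f(s_\ell)$.
For $0<t\le\lambda_M$, the value $f(t)=(1-2\eta t)\,t+(2\eta t)\,\lambda_M$ is a convex
combination of $t$ and $\lambda_M$, so $0<s_\ell\le\lambda_M$ for all $\ell$.

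We check by induction that $G_\ell\succeq s_\ell I$ and $\|E_\ell\|_2\le\|E_0\|_2$.
Both hold for $\ell=0$.
If they hold at layer $\ell$, then $A$ and $G_\ell=A+E_\ell$ have their eigenvalues between
$s_\ell$ and $\lambda_1+\|E_0\|_2<\frac1{2\eta}$.
This is Eq.~\eqref{eq:window} with $s=s_\ell$, so Eqs.~\eqref{eq:contraction}
and~\eqref{eq:growth} give both claims at layer $\ell+1$.

Thus Eq.~\eqref{eq:contraction} applies at every layer with $s=s_\ell$.
Put $d_\ell=2\eta(\lambda_M-s_\ell)\ge0$, so that $s_{\ell+1}=(1+d_\ell)s_\ell$.
Bernoulli's inequality with exponent $1/\rho>1$ bounds the contraction factor:
\begin{equation}
1-2\eta s_\ell
=\rho\Big(1+\frac{d_\ell}{\rho}\Big)
\le\rho\,(1+d_\ell)^{1/\rho}
=\rho\Big(\frac{s_{\ell+1}}{s_\ell}\Big)^{1/\rho}.
\end{equation}
The product over the first $\ell$ layers telescopes to
$\|E_\ell\|_2\le(s_\ell/s_0)^{1/\rho}\rho^\ell\|E_0\|_2$.
Since $s_\ell\le\lambda_M$, this proves Eq.~\eqref{eq:main}. \qed

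\section{Conclusion}

The convergence of in-context dimensionality reduction comes down to two semidefinite
inequalities.
\textbf{Whenever the contraction factor of a layer is worse than $1-2\eta\lambda_M$, the
eigenvalue bound grows to compensate, and it can grow by at most a factor $\lambda_M/s_0$
in total.}
Appendix~\ref{sec:sharp} shows that the rate cannot be improved.

\paragraph{Future Work.}
The experiments of \citet{desenneville2026} suggest that convergence persists under a causal
mask.
The mask breaks the symmetry behind Eq.~\eqref{eq:sandwich}, and it would be useful to find
a substitute for that inequality.

\paragraph{Limitations.}
Like the original theorem, ours concerns non-causal linear attention and linearly
independent examples.
We do not claim that the prefactor or the range of step sizes is optimal.
The quantity that we show to be monotone is $\|E_\ell\|_2$.
Monotonicity of the Frobenius loss, an intermediate step of the original proof, is neither
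used nor reproved.

\subsection*{AI use statement}
The proof and the text were produced by an AI model. The proof has not been checked in a
proof assistant.

\appendix

\section{Sharpness of the Rate}
\label{sec:sharp}

This appendix is not needed for Theorem~\ref{thm:main}.
Assume Eq.~\eqref{eq:assumptions}, and let $v$ be a unit vector with $Av=\lambda_Mv$.
The upper bound in Eq.~\eqref{eq:sandwich} gives
$v^\top E_{\ell+1}v\le\rho\,v^\top E_\ell v$ at every layer.
Suppose that $\delta=\lambda_M-\|Z_0v\|_2^2$ is positive, as it is for every sufficiently
small initialization.
Then $v^\top E_\ell v\le-\delta\rho^\ell$, and so
\begin{equation}
\mathcal E(Z_\ell)\ge\frac{\delta^2}{4}\,(1-2\eta\lambda_M)^{2\ell}
\qquad\text{for every }\ell\ge0 .
\end{equation}
This matches Theorem~\ref{thm:main} up to a factor independent of $\ell$.

\end{document}
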